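# Sharp identification rates for reaction-diffusion eigenvalues in two and more dimensions from finitely many non-local noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear reaction-diffusion equation with unknown smooth coefficients, on a smooth bounded domain of dimension $d\ge2$, is observed through one unknown non-local sensor. The output is sampled on $[0,T]$ with errors of size at most $\delta$. We determine the minimax error for the leading eigenvalues as $\delta\to0$, including the constant in its exponent. We assume that these eigenvalues are isolated and present in the output, that the system obeys fixed and sufficiently large a priori bounds, and that the number of equispaced samples grows faster than $\log(1/\delta)$. In the plane the error is $\delta^{\theta+o(1)}$ with $\theta=\frac2\pi\arcsin\tanh(\pi T/\mathcal V)$, where $\mathcal V$ bounds the integral of the inverse diffusivity. For $d\ge3$ no Hölder rate is possible, and the logarithm of the error is asymptotic to an explicit multiple of $(\log\frac1\delta)^{d/(2d-2)}$. The rates are attained by a filtered method of Prony type, which needs neither smallness nor separation of the infinitely many remaining modes.

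## I. Introduction and Considered Model

Controllers and observers for reaction-diffusion equations (RDEs) are commonly designed from a few dominant eigenvalues [1]. When the coefficients are unknown, these eigenvalues must be extracted from data. Katz, Giordano and Batenkov [2], [3] treat this task as exponential fitting, with the unwanted modes playing the role of structured noise. In [4] they prove that the first-order condition numbers decay super-exponentially, and that Prony's method attains this decay when one unwanted mode is present. These results concern one space dimension and a finite tail of small intensity, and they rest on the estimate $\lambda_m-\lambda_n\asymp m^2-n^2$. The matrix pencil analysis in [5] is also one-dimensional. The sharp super-resolution bounds in [6], [7] concern finite sums of undamped exponentials.

Higher dimensions raise a different difficulty. For $d=1$ the series $\sum1/\lambda_n$ converges, so a bounded functional of the output can cancel all modes but one [8]. For $d\ge2$ the series diverges and, when the eigenvalues are simple, Müntz's theorem excludes such a functional. Suppressing more of the tail then amplifies the measurement errors without bound. For *known* exponents with polynomial gaps, Choulli [9] obtained a doubly logarithmic stability estimate for the sequence of amplitudes in this case. We are not aware of a sharp rate for the eigenvalues in any dimension $d\ge2$.

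Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. We study

$$
z_t=\nabla\cdot(p\nabla z)+qz,\qquad z|_{\partial\Omega}=0,\qquad y(t)=\int_\Omega c(\mathbf x)z(\mathbf x,t)\,\mathrm d\mathbf x. \tag{1}
$$

The coefficients $p,q\in C^\infty(\overline\Omega)$, with $p>0$, the sensor $c\in L^2(\Omega)$ and the initial state $z_0\in L^2(\Omega)$ are real and unknown. We are given samples of $y$ on $[0,T]$, with errors at most $\delta$, and a priori bounds that include $\int_\Omega p^{-d/2}\le\mathcal V$ (Section III). Put $\Lambda=\log(1/\delta)$ and

$$
E_*=\begin{cases}
\dfrac{2\Lambda}{\pi}\arcsin\tanh\dfrac{\pi T}{\mathcal V},& d=2,\\[3mm]
2\sqrt\pi\,\dfrac{d-1}{d}\left(\dfrac{\Gamma(\frac{d+1}2)}{2\mathcal V}\right)^{\frac1{d-1}}\left(\dfrac{8T\Lambda}{\pi}\right)^{\frac d{2d-2}},& d\ge3.
\end{cases} \tag{2}
$$

Our results are the following.

1. Suppose that the first $N_0$ eigenvalues are isolated and present in the output, and that the number of samples grows faster than $\Lambda$. On every $\Omega$, and for all sufficiently large a priori bounds, their minimax error is $\exp(-(1+o(1))E_*)$ (Theorem 3).
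2. An explicit estimator attains this rate for the eigenvalues and their amplitudes, and returns no spurious eigenvalues (Theorem 1). The tail may be infinite, may have any fixed size and any signs, and may contain multiple eigenvalues.
3. The lower bound holds even if the sensor is known and the output is recorded continuously. For a single eigenvalue it holds near every non-degenerate operator and sensor with $\int_\Omega p^{-d/2}=\mathcal V$ (Theorem 2). Non-degeneracy is a dense condition.
4. Theorems 1 and 2 also give matching worst-case exponents for an isolated, excited eigenvalue whose index grows as $\delta\to0$. In the plane the Hölder exponent reaches zero at an index asymptotic to $\frac{\Lambda}{2\pi}\tanh\frac{\pi T}{\mathcal V}$ (Remark 3).

Both bounds come from one explicit logarithmic potential, whose density on the real axis is limited by Weyl's law. Constrained potentials were introduced by Rakhmanov [10] and applied by Kuijlaars [11] to the Lanczos method. Here the noise adds a second obstacle on the imaginary axis, and the lower bound applies to all methods. We build filters from entire functions as in the moment method [8], and our test function is a variant of Capon's [12].

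## II. Preliminaries

Let $\mathcal A=-\nabla\cdot p\nabla-q$, with Dirichlet conditions. Denote its eigenvalues by $\lambda_1\le\lambda_2\le\cdots$ and its orthonormal eigenfunctions by $\psi_n$. With $c_n=\langle c,\psi_n\rangle$,

$$
y(t)=\sum_{n\ge1}a_ne^{-\lambda_nt},\qquad a_n=c_n\langle z_0,\psi_n\rangle,\qquad \sum_n|a_n|\le\|c\|\,\|z_0\|. \tag{3}
$$

Let $N(x)=\#\{n:\lambda_n\le x\}$. If $\int_\Omega p^{-d/2}=\mathcal V$, Weyl's law with sharp remainder [13], [14, §17.5] states that

$$
N(x)=Wx^{d/2}+O(x^{(d-1)/2})\quad(x\ge1),\qquad W:=\frac{\mathcal V}{(4\pi)^{d/2}\Gamma(1+d/2)}. \tag{4}
$$

For a locally finite multiset $X\subset(0,\infty)$ and a density $f\ge0$ on $(0,\infty)$, write

$$
F_X(\lambda)=\prod_{x\in X}\Big(1-\frac\lambda x\Big),\qquad U_f(\lambda)=\int_0^\infty\log\Big|1-\frac\lambda x\Big|f(x)\,\mathrm dx,
$$

$$
\operatorname{disc}(X,f)=\sup_{x\ge0}\Big|\#(X\cap[0,x])-\int_0^xf\Big|.
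$$

**Proposition 1.** Let $0\le f\le R$ with $R\ge2$ and $\int_1^\infty f(x)\,\mathrm dx/x<\infty$. Let $X\subset[1,\infty)$ satisfy $\operatorname{disc}(X,f)\le D$ with $D\ge1$, and let $0<\epsilon\le1/R$. Then, with an absolute constant $C$,

$$
\log|F_X(\lambda)|-U_f(\lambda)\le CD\log\frac{2+|\lambda|}{\epsilon},\qquad\lambda\in\mathbb C .
$$

If $\operatorname{dist}(\lambda,X)\ge\epsilon$, the same bound holds for the absolute value of the left side.

*Proof.* Put $e(x)=\#(X\cap[0,x])-\int_0^xf$. Then $|e|\le D$, and $|e(x)|\le Rx$ for $x<1$. If $|\operatorname{Im}\lambda|\ge\epsilon$, integration by parts turns the left side into

$$
-\operatorname{Re}\int_0^\infty e(x)\frac{\lambda}{x(x-\lambda)}\,\mathrm dx .
$$

The modulus of the kernel is at most $1/x+1/|x-\lambda|$ for $x\le2|\lambda|$, and at most $2|\lambda|/x^2$ for larger $x$. This gives the two-sided bound.

If $|\operatorname{Im}\lambda|<\epsilon$, compare $\lambda$ with $\lambda'=\operatorname{Re}\lambda+i\epsilon$. We have

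$$
0\le\log\frac{|x-\lambda'|}{|x-\lambda|}\le\frac12\log\Big(1+\frac{\epsilon^2}{|x-\lambda|^2}\Big).
$$

The integral of the middle term against $f$ is at most $\pi R\epsilon\le\pi$. Its sum over $X$ is nonnegative. When $\operatorname{dist}(\lambda,X)\ge\epsilon$ the sum is at most $CD$, because an interval of length $\epsilon$ holds at most $2D+1$ points of $X$. ∎

**Proposition 2.** Let $I$ range over the intervals $(x,x']\subset(0,\infty)$.

(a) If $\#(X\cap I)\le\int_If+D$ for all $I$, there is a multiset $X'\supset X$ with $\operatorname{disc}(X',f)\le D+1$ and $\#X'\le\int_0^\infty f+D$.

(b) If $\#(X\cap I)\ge\int_If-D$ for all $I$, there is $X'\subset X$ with $\operatorname{disc}(X',f)\le D+1$.

*Proof.* Let $m(x)=\#(X\cap[0,x])$ and $\nu(x)=\int_0^xf$. For (a), use the counting function $m(x)+\max_{0\le t\le x}(\lfloor\nu(t)\rfloor-m(t))$. Its increments dominate those of $m$, and it lies between $\nu-1$ and $\nu+D$. For (b), replace the maximum by the minimum. The increments then lie between $0$ and those of $m$, and the function lies between $\nu-1-D$ and $\nu$. ∎

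The next notion is used only for the lower bounds.

**Definition 1.** The pair $(\mathcal A,c)$ is *non-degenerate* if, for some $C$ and all $n$,

$$
\min\{\lambda_{n+1}-\lambda_n,\ |c_n|\}\ge e^{-C\log^2(n+1)}. \tag{5}
$$

For a given operator, the sensors that satisfy their part of (5) are clearly dense. We show that the gap condition is dense as well. The proof uses point masses as in [15], and splits clusters in the spirit of [16].

**Proposition 3.** For every $\Omega$ and $p$, the coefficients $q$ for which the gaps satisfy (5) are dense in $C^\infty(\overline\Omega)$.

*Proof.* All potentials below stay within distance $1$ of a given one in the supremum norm. For large $L$ there are thus at most $L^d$ eigenvalues below $3L$. By elliptic regularity, their eigenfunctions have $C^1$ norm at most $L^C$. Say that an operator has property $(x,m,\eta)$ if every closed interval of length $\eta$ in $(-\infty,x]$ contains at most $m$ eigenvalues.

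*Claim.* There is $C_0$ with the following property. If $(x,m,\eta)$ holds with $L\le x\le2L$ and $\eta\le1$, then adding a suitable smooth potential $h$ yields

$$
(x-1,\ \max\{1,5m/6\},\ \eta L^{-C_0}),\qquad\|h\|_\infty\le\eta/L,\qquad\|h\|_{C^r}\le C_r\eta L^{C_0r}.
$$

Cut the spectrum at all gaps longer than $\gamma=\eta L^{-d-1}$, and consider the clusters that meet $(-\infty,x-\frac12]$. Each has diameter at most $\eta/L$, and hence has $k\le m$ elements.

For a cluster $\mathcal C$ with $k\ge2$, let $\Psi(\mathbf x)\in\mathbb R^k$ list its eigenfunctions. Choose $\mathbf x_1,\dots,\mathbf x_k$ to maximize $|\det[\Psi(\mathbf x_i)]|$. By Cramer's rule, every $\Psi(\mathbf x)$ is a combination of the $\Psi(\mathbf x_i)$ with coefficients in $[-1,1]$. So for each unit vector $e$,

$$
1=\int_\Omega(e^\top\Psi)^2\le k|\Omega|\sum_i(e^\top\Psi(\mathbf x_i))^2 .
$$

Thus $\sum_{i\le k/2}\Psi(\mathbf x_i)\Psi(\mathbf x_i)^\top$ has rank $\lfloor k/2\rfloor$, and its nonzero eigenvalues are at least $1/(k|\Omega|)$. Replace these point masses by smooth bumps whose radius is a sufficiently negative power of $L$, and normalize. We obtain $h_{\mathcal C}$ with $\|h_{\mathcal C}\|_\infty\le1$ and $\|h_{\mathcal C}\|_{C^r}\le C_rL^{Cr}$. The matrix $M_{\mathcal C}=\int h_{\mathcal C}\Psi\Psi^\top$ has a gap of at least $\vartheta=L^{-C}$ after its $\lceil k/2\rceil$ smallest eigenvalues.

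Put $\eta_1=\gamma\vartheta L^{-3d-2}$, $\eta'=\eta_1\vartheta L^{-d-1}$ and $h=\eta_1\sum t_{\mathcal C}h_{\mathcal C}$, with $t_{\mathcal C}$ independent and uniform on $[0,1]$. Then $\|h\|_\infty\le\eta_1L^d\le\gamma/4$. We use the quadratic residual bound [17], applied to Galerkin truncations and passed to the limit. It says that the perturbed eigenvalues of $\mathcal C$ differ from those of the compression of $\mathcal A+h$ to the eigenspace of $\mathcal C$ by at most $2\|h\|_\infty^2/\gamma\le\eta'$.

Fix all parameters except $t=t_{\mathcal C}$. Call $t$ bad if the compression has more than $5k/6$ eigenvalues in an interval of length $3\eta'$. For two bad values $t,t'$, the corresponding spectral subspaces intersect in dimension greater than $2k/3\ge\lceil k/2\rceil$. On this intersection the Rayleigh quotient of $\eta_1(t-t')M_{\mathcal C}$ varies by at most $6\eta'$, while that of $M_{\mathcal C}$ varies by at least $\vartheta$. Hence $|t-t'|\le6L^{-d-1}$. With probability at least $1-6/L$, no cluster has a bad parameter. An interval of length $\eta'$ meets at most one perturbed cluster, so the claim follows.

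Starting from $(2L,L^d,\eta)$, we reach $(L,1,\eta e^{-C_1\log^2L})$ in $O(\log L)$ steps. Do this successively for $L_i=L_0^{2^i}$, starting each time from $\eta=\epsilon_i:=e^{-C_1\log^2L_i}$. Stage $i$ creates gaps of at least $\epsilon_i^2$ below $L_i$. All later stages together move the eigenvalues by at most $2\epsilon_i^4$. The perturbations are summable in every $C^r$, and their sum tends to zero as $L_0\to\infty$. Since $L_{i+1}=L_i^2$, the gaps of the limit satisfy (5). ∎

## III. The Identification Objective

### A. Measurements and standing assumptions

**Assumption 1.** Constants $\mathcal V,B>0$ are known such that $\lambda_1\ge1$, $\|c\|\,\|z_0\|\le B$ and, with $W$ as in (4),

$$
N(x')-N(x)\le W(x'^{\,d/2}-x^{d/2})+Bx'^{\,(d-1)/2},\qquad0\le x<x'. \tag{6}
$$

**Remark 1.** By (4), every operator with $\lambda_1\ge1$ and $\int_\Omega p^{-d/2}\le\mathcal V$ satisfies (6) for some $B$. The condition $\lambda_1\ge1$ is a normalization. If any lower bound for $\lambda_1$ is known, we can shift the spectrum by multiplying the data by a decaying exponential. Unstable systems are therefore covered.

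**Assumption 2.** The data are $y_k=y(k\Delta)+e_k$ for $k=0,\dots,M$, where $\Delta=T/M$ and the real errors satisfy $|e_k|\le\delta$.

**Definition 2.** An eigenvalue $\lambda_n$ is *$r$-visible* if $|a_n|\ge r$ and $|\lambda_j-\lambda_n|\ge r$ for all $j\ne n$.

### B. Objective and regime

Let $\mathcal S$ be the class of systems (1) on $\Omega$ that satisfy Assumption 1 and whose eigenvalues $\lambda_1,\dots,\lambda_{N_0}$ are $1/B$-visible and at most $B$. We seek the minimax error

$$
\mathcal E(\delta,M)=\inf_{\hat\lambda}\ \sup_{\mathcal S,\ |e_k|\le\delta}\ \max_{n\le N_0}|\hat\lambda_n(y_0,\dots,y_M)-\lambda_n|, \tag{7}
$$

where the infimum is over all functions of the data, in the

$$
\text{Regime:}\qquad T\text{ fixed},\qquad\delta\to0,\qquad M/\Lambda\to\infty. \tag{8}
$$

From now on $\delta$ is sufficiently small, and constants do not depend on it. Put

$$
\rho=e^{-\log^3\Lambda},\qquad\sigma=\sqrt\Lambda\,\log^4\Lambda .
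$$

Note that $\sigma=o(E_*)$ in every dimension. We write $\alpha\preceq\alpha'$ if $\alpha\le\alpha'\exp(C\sqrt\Lambda\log^3\Lambda)$. The hidden factor is $e^{o(\sigma)}$. Proposition 1 will always be used with $R=\Lambda$.

## IV. The Error Exponent

The difference of two outputs contains two spectra. We therefore work with twice the Weyl density: $w(x)=Wd\,x^{d/2-1}$ for $x\ge0$, and $w(x)=0$ for $x<0$. Since $d\ge2$, the measure $\mathrm dw$ is nonnegative. For $d=2$ it is the mass $\mathcal V/2\pi$ at the origin.

For $\omega,\beta>0$, put $b=\omega\sinh\beta$ and $\Sigma=\{ir:r\in\mathbb R,\ |r|\ge\omega\}$. The map $\lambda=\omega\sinh\zeta$ takes the strip $|\operatorname{Im}\zeta|<\pi/2$ conformally onto $\mathbb C\setminus\Sigma$. Define

$$
v(\lambda)=\big(1-e^{2(\zeta-\beta)}\big)^{1/2}.
$$

This function is analytic, with positive real part, outside $\Sigma\cup[b,\infty)$. On $[0,b]$ it decreases from $v(0)<1$ to $0$. We choose $\omega$ and $\beta$ so that

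$$
T=2\int_{[0,b]}\operatorname{artanh}v(a)\,\mathrm dw(a),\qquad\Lambda=\frac\pi2\,\omega e^\beta\int_{[0,b]}v(a)\,\mathrm dw(a). \tag{9}
$$

The *error exponent* $u=u_T$ is zero on $[b,\infty)$, and

$$
u(x)=\int_x^b\int_{[0,b]}\log\left|\frac{v(t)+v(a)}{v(t)-v(a)}\right|\mathrm dw(a)\,\mathrm dt,\qquad0\le x\le b. \tag{10}
$$

**Lemma 1.** System (9) has a solution with $\beta=O(1)$, $\omega\asymp\Lambda$, $b\asymp\Lambda^{1/(d-1)}$ and $u(0)\sim E_*$. If $d=2$, then $v(0)=\tanh(\pi T/\mathcal V)$, $b=2\Lambda v(0)/\mathcal V$, and on $(0,b]$

$$
u(x)=\frac{2\Lambda}\pi\arcsin v(x)-\frac{\mathcal Vx}\pi\operatorname{artanh}\frac{v(x)}{v(0)}. \tag{11}
$$

If $d\ge3$, put $\ell(s)=2\mathcal V(s/4\pi)^{(d-1)/2}/\Gamma(\frac{d+1}2)$. Then $\ell(b)\sim\sqrt{8T\Lambda/\pi}$ and, uniformly on $[0,b]$,

$$
u(x)=\int_x^b\sqrt{s-x}\,\ell'(s)\,\mathrm ds+o(b^{d/2}). \tag{12}
$$

*Proof.* Let $d=2$. The first equation in (9) determines $v(0)$ and hence $\beta$. The second gives $\omega e^\beta=4\Lambda/(\mathcal Vv(0))$. By the definition of $v$,

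$$
x=\frac{\omega e^\beta}2\cdot\frac{v(0)^2-v(x)^2}{\sqrt{1-v(x)^2}} .
$$

This gives $b$. It also shows that the terms containing $v'$ cancel when the right side of (11) is differentiated. The remaining term is the derivative of (10), and both expressions vanish at $b$. Letting $x\to0$ gives $u(0)=E_*$.

Let $d\ge3$. The first equation has the form $T=\omega^{d/2-1}f(\beta)$, with $f$ continuous and positive and $f(0+)=0$. It determines $\omega(\beta)$, which tends to infinity as $\beta\to0$. The right side of the second equation is then continuous in $\beta$, and is asymptotic to $\pi T\omega/4$ as $\beta\to0$. Hence there are solutions with $\beta\to0$ and $\omega\sim4\Lambda/(\pi T)$.

On $[0,b]$ we have $(v^2)'=-(2/\omega)(1+O(\beta))$. A beta integral gives $\ell(s)=4\int_0^s\sqrt{s-a}\,\mathrm dw(a)$. Therefore $T\sim\ell(b)/\sqrt{2\omega}$, which is the stated relation for $b$. The integrand in (10) equals $\log[(v(t)+v(a))^2/|v(t)^2-v(a)^2|]$. Up to $O(\beta)$, this is

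$$
\log\frac{(\sqrt{b-t}+\sqrt{b-a})^2}{|t-a|}=\int_{\max(t,a)}^b\frac{\mathrm ds}{\sqrt{(s-t)(s-a)}} .
$$

Fubini's theorem gives (12). At $x=0$ we obtain $u(0)\sim\frac{d-1}d\ell(b)\sqrt b\sim E_*$. ∎

We fix such a solution. In particular, $b^{(d-1)/2}\asymp\sqrt\Lambda$ and $w(b)\asymp\sqrt{\Lambda/b}$.

**Lemma 2.** The function $u$ has a continuous extension to $\mathbb C$ of the form

$$
u(\lambda)=u(0)-\frac T2\operatorname{Re}\lambda+U_\varphi(\lambda)+\int_\omega^\infty\log\Big|1+\frac{\lambda^2}{r^2}\Big|\chi(r)\,\mathrm dr, \tag{13}
$$

with the following properties.

(a) We have $0<\chi\le T/2\pi$ on $(\omega,\infty)$ and $\varphi=w$ on $(0,b)$. For all $x>0$,
$$0<\varphi(x)\le\min\{w(x),\ w(b),\ C\sqrt{\Lambda/x},\ C\Lambda/x\}.$$

(b) We have $u=\Lambda$ on $\Sigma$, $u\le\Lambda$ for $\operatorname{Re}\lambda\ge0$, and $u(\lambda)\ge T\max\{0,-\operatorname{Re}\lambda\}$ everywhere.

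(c) If $x\ge0$, $\operatorname{Re}\lambda\ge0$ and $|\lambda-x|\le1$, then $|u(\lambda)-u(x)|\le C\sqrt\Lambda\log\Lambda$.

*Proof.* On the simply connected domain $\mathbb C\setminus(\Sigma\cup[0,\infty))$ define, with the principal logarithm,

$$
g(\lambda)=\int_{[0,b]}\log\frac{v(\lambda)-v(a)}{v(\lambda)+v(a)}\,\mathrm dw(a).
$$

This function is analytic and satisfies $g(\bar\lambda)=\overline{g(\lambda)}$. It is bounded on bounded sets, apart from a logarithmic singularity at $0$ when $d=2$. For $\operatorname{Im}\lambda>0$, the value $v(\lambda)$ lies in the fourth quadrant, so the fraction lies in the lower half of the unit disk. Hence

$$
\operatorname{Re}g<0,\qquad-\pi w(b)<\operatorname{Im}g<0\qquad(\operatorname{Im}\lambda>0). \tag{14}
$$

On $(b,\infty)$ the boundary values of $v$ are imaginary, so $\operatorname{Re}g=0$ there. The real part of a suitable primitive of $g$ therefore agrees with $u$ on $[0,\infty)$. We take it as the extension.

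On both sides of $\Sigma$, the value $v=(1+e^{2(\operatorname{Re}\zeta-\beta)})^{1/2}$ exceeds $1$, and it is larger on the right side. By (9), $g$ takes real values in $(-T,0)$ there, and it too is larger on the right side. So $u$ is constant on $\Sigma$, and

$$
\chi(r):=\frac{g(ir+0)-g(ir-0)}{2\pi}\in\Big(0,\frac T{2\pi}\Big].
$$

As $|\lambda|\to\infty$ in the first quadrant, $v(\lambda)\sim-2i\lambda e^{-\beta}/\omega$. By (9), $g(\lambda)\sim2\Lambda/(\pi i\lambda)$. Integration over a large quarter circle shows that the constant value on $\Sigma$ is $\Lambda$. By (14), in the first quadrant $u$ decreases with $\operatorname{Re}\lambda$ and increases with $\operatorname{Im}\lambda$. Thus $0\le u\le\Lambda$ for $\operatorname{Re}\lambda\ge0$.

Put $\varphi(x)=-\pi^{-1}\operatorname{Im}g(x+i0)$. For $0<x<b$ the fraction is negative exactly when $a<x$, so $\varphi(x)=w(x)$. For $x>b$,

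$$
\varphi(x)=\frac2\pi\int_{[0,b]}\arctan\frac{v(a)}{|v(x)|}\,\mathrm dw(a)\le\min\Big\{w(b),\frac T{\pi|v(x)|}\Big\}.
$$

From $e^\zeta=\sinh\zeta+\cosh\zeta$ we get

$$
v(a)^2-v(x)^2\ge e^{-2\beta}(x-a)(x+\omega)/\omega^2,\qquad0\le a\le x. \tag{15}
$$

Taking $a=b$ proves (a) for $x\ge2b$. For $x\le2b$, use $\varphi\le w(b)\le C\sqrt{\Lambda/b}$ and $b\le C\Lambda$.

At infinity, $g\to0$ uniformly in the right half-plane. In the left half-plane $v\to1$, so $g\to-T$ uniformly. Cauchy's formula on large slit disks now gives

$$
g(\lambda)=-\frac T2+\int_0^\infty\frac{\varphi(x)\,\mathrm dx}{\lambda-x}+\int_\omega^\infty\frac{2\lambda\chi(r)\,\mathrm dr}{\lambda^2+r^2},
$$

and (13) follows by integration. For $\operatorname{Re}\lambda\le0$, (13) yields $u(\lambda)\ge u(-\bar\lambda)+T|\operatorname{Re}\lambda|$. This completes (b).

Finally, by (15), the integrand in (10) is at most $\log(C\omega/|t-a|)$. So $u$ varies by at most $Cw(b)\log\Lambda$ on a unit interval of $[0,\infty)$. In the vertical direction, use (14). This proves (c). ∎

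## V. Identification Problem: Reconstruction

Fix $0<\tau<T/3$ and assume $M\ge5T\Lambda/\tau$. In this section $u,b,\omega,\varphi,\chi$ correspond to the shorter time $T'=T-3\tau$, and

$$
E_\tau(x)=u_{T'}(x)-\tau x. \tag{16}
$$

Constants depend only on $d,\mathcal V,B,T,\tau$.

We first interpolate the data. Let $k=\lceil\Lambda\rceil$. For $t\in[\tau,T-\tau]$, let $\hat y(t)$ be the value at $t$ of the polynomial that interpolates the data at the last $k$ sampling times $\le t$ and the first $k$ sampling times $>t$.

**Lemma 3.** Under Assumptions 1 and 2, $|\hat y-y|\le(2k^2+B)\delta$ on $[\tau,T-\tau]$.

*Proof.* Each of the $2k$ Lagrange polynomials has modulus at most $(k!)^2/(k!(k-1)!)=k$ at $t$. So the errors $e_j$ contribute at most $2k^2\delta$. By (3), $|y^{(2k)}(s)|/(2k)!\le Bs^{-2k}$. Since $k\Delta\le\tau/4$, the interpolation remainder is at most $B(4k\Delta/3\tau)^{2k}\le B9^{-k}\le B\delta$. ∎

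Next we construct a filter that suppresses the modes above $b$. Let $X_1$ consist of the points $x>b$ at which $\int_b^x\varphi$ is an integer. Let $X_2$ consist of the points $r>\omega$ at which $\int_\omega^r\chi$ is an integer. With $m=\lceil\sqrt\Lambda\log\Lambda\rceil$, set

$$
G(\lambda)=e^{u(0)-(\tau+T'/2)\lambda}\left(\frac{1-e^{-\lambda/\Lambda}}{\lambda/\Lambda}\right)^{m}\prod_{x\in X_1}\Big(1-\frac\lambda x\Big)\prod_{r\in X_2}\Big(1+\frac{\lambda^2}{r^2}\Big). \tag{17}
$$

Let $f_0=\frac12w\mathbf 1_{[0,b]}$, $U=U_{f_0}$ and $K=\lceil Wb^{d/2}+Bb^{(d-1)/2}\rceil$. For the polynomials of degree at most $K$ we use the basis

$$
\Pi_i(\lambda)=\prod_{j\ne i}\Big(1-\frac\lambda{x_j}\Big),\qquad x_j=1+(j/W)^{2/d},\qquad0\le i,j\le K,
$$

and we write $\Pi=\operatorname{col}\{\Pi_i\}_{i=0}^K$. None of these objects depends on the data.

**Lemma 4.** We have

$$
|G(\lambda)|\preceq e^{u(\lambda)-\tau\operatorname{Re}\lambda-2U(\lambda)}\quad(\operatorname{Re}\lambda\ge0),\qquad G(x)\succeq e^{E_\tau(x)-2U(x)}\quad(1\le x\le b-1). \tag{18}
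$$

Each $G\Pi_i\Pi_j$ is the Laplace transform of a real function $\kappa_{ij}\in L^2(\tau,T-\tau)$. Under Assumptions 1 and 2, the symmetric matrix $H$ with entries $H_{ij}=\int\kappa_{ij}\hat y$ satisfies

$$
\Big\|H-\sum_{\lambda_n\le b}a_nG(\lambda_n)\Pi(\lambda_n)\Pi(\lambda_n)^\top\Big\|\preceq1. \tag{19}
$$

*Proof.* Apply Proposition 1 with $D=1$ to $X_1$, and also to $\{r^2:r\in X_2\}$ at the point $-\lambda^2$. By (13), for $\operatorname{Re}\lambda\ge0$,

$$
|G(\lambda)|\le e^{u(\lambda)-\tau\operatorname{Re}\lambda-2U(\lambda)}(\Lambda+|\lambda|)^C\min\{1,2\Lambda/|\lambda|\}^m .
$$

On $[1,b-1]$ the two-sided form of the proposition applies, and the $m$-th power in (17) is at least $e^{-mb/\Lambda}\succeq1$. This proves (18).

The zeros of $\Pi_i$ have discrepancy $O(\sqrt\Lambda)$ from $f_0$. Hence $|\Pi_i(\lambda)|\le e^{U(\lambda)}(\Lambda+|\lambda|)^{C\sqrt\Lambda}$. Since $m/\sqrt\Lambda\to\infty$,

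$$
|G\Pi_i\Pi_j|(\lambda)\preceq\frac{e^{u(\lambda)}}{1+|\lambda|},\qquad\operatorname{Re}\lambda\ge0. \tag{20}
$$

By Lemma 2(a), the product over $X_1$ has order zero. Also, the $l$-th point of $X_2$ is at least $2\pi l/T'$, so the product over $X_2$ has exponential type at most $T'/2$. With $L=T'+m/\Lambda$, the function $e^{(\tau+L/2)\lambda}G\Pi_i\Pi_j$ thus has type at most $L/2$. The Paley–Wiener theorem, (20) and Lemma 2(b) give $\kappa_{ij}$ supported in $[\tau,\tau+L]\subset[\tau,T-\tau]$, with $\|\kappa_{ij}\|_2\preceq e^\Lambda$.

By Lemma 3, replacing $\hat y$ by $y$ changes $H_{ij}$ by an amount $\preceq1$. Moreover, $\int\kappa_{ij}y=\sum_na_n(G\Pi_i\Pi_j)(\lambda_n)$. The terms with $\lambda_n>b$ contribute $\preceq1$, by (20) and because $u=0$ there. Since $K\le C\Lambda$, (19) follows. ∎

The entries of $H$ are linear in the samples, and in the monomial basis $H$ becomes a Hankel matrix. Prony's method takes the roots of one annihilating polynomial. We instead test whether all approximately annihilating polynomials are small at a given point. Define

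$$
\mathcal R(x)=G(x)\,\Pi(x)^\top(H-iI)^{-1}\Pi(x),\qquad\hat a(x)=\frac1{\operatorname{Re}\mathcal R(x)},
$$

$$
Z=\big\{x\ge1:\ E_\tau(x)\ge\sigma,\ \operatorname{Im}\mathcal R(x)\le e^{\sigma/2-E_\tau(x)}\big\}. \tag{21}
$$

The set $Z$ is compact, and $Z\subset[1,b-1]$ by Lemma 2(c).

**Theorem 1.** Let Assumptions 1 and 2 hold, with $0<\tau<T/3$ and $M\ge5T\Lambda/\tau$. For $\delta\le\delta_0(d,\mathcal V,B,T,\tau)$:

(a) Every point of $Z$ is within $\rho/2$ of an eigenvalue.

(b) If $\lambda_n$ is $\rho$-visible and $E_\tau(\lambda_n)\ge\sigma$, then $\lambda_n\in Z$. Moreover, every $x\in Z$ with $|x-\lambda_n|\le\rho/2$ satisfies

$$
|x-\lambda_n|+|\hat a(x)-a_n|\le e^{-E_\tau(\lambda_n)+\sigma}. \tag{22}
$$

*Proof.* Fix $x\in[1,b-1]$. By (6) and Proposition 2(a), the eigenvalues in $[0,b]$ can be completed to a multiset of at most $K$ points with discrepancy $O(\sqrt\Lambda)$ from $f_0$. Discard the added points that lie below $1$ or within distance $1$ of $x$. There are $O(\sqrt\Lambda)$ of them, so the remaining multiset $X$ still has discrepancy $O(\sqrt\Lambda)$.

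Write $P=F_X=\xi^\top\Pi$, where $\xi_i=P(x_i)/\Pi_i(x_i)$. The nodes $x_i$ are at least $1/\Lambda$ apart, so Proposition 1 gives $|\xi|\preceq1$. Since $P$ vanishes at all eigenvalues in $[0,b]$, (19) gives $|H\xi|\preceq1$. The imaginary part of $(H-iI)^{-1}$ is $(I+H^2)^{-1}$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Im}\mathcal R(x)\ge\frac{G(x)P(x)^2}{|\xi|^2+|H\xi|^2}\succeq e^{E_\tau(x)-2U(x)}P(x)^2. \tag{23}
$$

If $x$ is at least $\rho/2$ away from the spectrum, Proposition 1 gives $|P(x)|\succeq e^{U(x)}$. Then $\operatorname{Im}\mathcal R(x)\succeq e^{E_\tau(x)}$, which is incompatible with (21). This proves (a).

Now let $\lambda_n$ be as in (b), let $|x-\lambda_n|\le\rho/2$, and put $E=E_\tau(\lambda_n)$. On the unit disk about $\lambda_n$, both $u$ and $U$ vary by $O(\sqrt\Lambda\log\Lambda)$. For $u$ this is Lemma 2(c), and for $U$ it follows from $f_0\le w(b)$.

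Write $Q(\lambda)=P(\lambda)/(1-\lambda/\lambda_n)=\nu^\top\Pi(\lambda)$. As before, $|\nu|\preceq1$. The zeros of $Q$ are at least $\rho/2$ away from both $x$ and $\lambda_n$. So $|Q|e^{-U}$ and its reciprocal are $\preceq1$ at both points. In particular, (23) gives

$$
\operatorname{Im}\mathcal R(x)\succeq e^E|x-\lambda_n|^2. \tag{24}
$$

Put $\gamma=a_nG(\lambda_n)Q(\lambda_n)$. By (18) and $\rho\le|a_n|\le B$,

$$
|\gamma|\preceq e^{E-U(\lambda_n)},\qquad|\gamma Q(\lambda_n)|\succeq e^E .
$$

By (19), $|H\nu-\gamma\Pi(\lambda_n)|\preceq1$. Cauchy's estimate gives $|\Pi(x)-\Pi(\lambda_n)|\preceq e^{U(\lambda_n)}|x-\lambda_n|$. Therefore

$$
\gamma\Pi(x)=(H-iI)\nu+f,\qquad|f|\preceq1+e^E|x-\lambda_n| .
$$

Since $H$ is symmetric,

$$
\gamma^2\,\Pi(x)^\top(H-iI)^{-1}\Pi(x)=\nu^\top H\nu-i|\nu|^2+2\nu^\top f+f^\top(H-iI)^{-1}f .
$$

Here $|\nu^\top H\nu-\gamma Q(\lambda_n)|\preceq1$ and $\|(H-iI)^{-1}\|\le1$. Dividing by $\gamma Q(\lambda_n)$, we obtain

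$$
\left|a_n\frac{G(\lambda_n)}{G(x)}\mathcal R(x)-1\right|\preceq e^{-E}+e^E|x-\lambda_n|^2. \tag{25}
$$

At $x=\lambda_n$ this gives $\operatorname{Im}\mathcal R(\lambda_n)\preceq e^{-E}$, so $\lambda_n\in Z$.

If $x\in Z$, then (24) gives $|x-\lambda_n|\preceq e^{\sigma/4-E}$. By (18) and Cauchy's estimate, $|G(x)/G(\lambda_n)-1|\preceq|x-\lambda_n|$. Hence (25) yields $|a_n\mathcal R(x)-1|\preceq e^{\sigma/2-E}$. Since $E\ge\sigma$ and the hidden factors are $e^{o(\sigma)}$, (22) follows. ∎

**Remark 2.** If $c_n$ is known, as in [2], then $\hat a(x)/c_n$ estimates the mode $\langle z_0,\psi_n\rangle$ of the initial state. The sensor need not be close to a perfect filter, because $G$ does the filtering after the samples are taken.

## VI. Identification Problem: Optimality

In this section $u,b,\omega,\varphi,\chi$ correspond to the full time $T$.

**Theorem 2.** Let $(\mathcal A,c)$ be non-degenerate, with $\int_\Omega p^{-d/2}=\mathcal V$ and $\lambda_1>1$. Let $n\in J$ and $z_*=\sum_{j\in J}\psi_j$, where either

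(i) $J=\{n\}$, and $n$ may depend on $\delta$ subject to $\lambda_n\le2b$; or

(ii) $J$ is a fixed finite set and the functions $\psi_j^2$, $j\in J$, are linearly independent.

For all small $\delta$ there are an operator $\tilde{\mathcal A}$, with coefficients $\tilde p,\tilde q$, and states $z_0,\tilde z_0$ such that the outputs of $(\mathcal A,c,z_0)$ and $(\tilde{\mathcal A},c,\tilde z_0)$ satisfy

$$
\sup_{0\le t\le T}|y(t)-\tilde y(t)|\le\delta,\qquad\text{while}\qquad\tilde\lambda_n-\lambda_n=e^{-u(\lambda_n)-\sigma}. \tag{26}
$$

As $\delta\to0$, we have $(\tilde p,\tilde q)\to(p,q)$ in $C^\infty(\overline\Omega)$ and $\|z_0-z_*\|+\|\tilde z_0-z_*\|\to0$. Both systems satisfy Assumption 1 with some $B$ independent of $\delta$. In both, the eigenvalues indexed by $J$ are $\rho$-visible in case (i) and $1/B$-visible in case (ii).

*Proof.* *Step 1: the second operator.* Put $\eta=e^{-u(\lambda_n)-\sigma}\le\rho$. In case (i), take $\tilde{\mathcal A}=(1+\rho)\mathcal A-\rho\lambda_n+\eta$. In case (ii), take

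$$
\tilde{\mathcal A}=(1+\rho)\mathcal A+\sum_{i\in J}\gamma_i\psi_i^2 .
$$

At $\rho=0$ and $\gamma=0$, the Jacobian of $(\tilde\lambda_j)_{j\in J}$ with respect to $\gamma$ is the invertible Gram matrix $(\int\psi_i^2\psi_j^2)$. The implicit function theorem gives $\gamma=O(\rho)$ such that $\tilde\lambda_n=\lambda_n+\eta$ and $\tilde\lambda_j=\lambda_j$ for the other $j\in J$.

In both cases, the min-max principle gives a constant $C_1\ge1$ such that

$$
|\tilde\lambda_j-\lambda_j-\rho(\lambda_j-\lambda_n)|\le C_1\rho\qquad\text{for all }j. \tag{27}
$$

Enlarge $C_1$ so that $|\lambda_j-\lambda_n|\le C_1$ for $j\in J$. By (27), $|\tilde\lambda_j-(1+\rho)\lambda_j|\le1$ for all $j$. Together with (4), this gives (6) for both operators with a fixed $B$.

For eigenvalues of size $O(\Lambda)$, (5) shows that the adjacent gaps and $|c_j|$ exceed $\rho^{1/3}$. In case (i) the eigenfunctions are unchanged. In case (ii), $\tilde{\mathcal A}/(1+\rho)-\mathcal A$ has norm $O(\rho)$, so $\|\tilde\psi_j-\psi_j\|=O(\rho^{2/3})$ for a suitable choice of signs. Thus, with $\tilde c_j=\langle c,\tilde\psi_j\rangle$,

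$$
\tilde c_j/c_j=1+O(\rho^{1/3})\qquad\text{whenever }\lambda_j=O(\Lambda). \tag{28}
$$

*Step 2: selecting eigenvalues with density $\varphi$.* By Lemma 2(a), there is $x_*\asymp\Lambda^{1/(d-1)}$ such that $\varphi\le w/4$ on $[x_*,\infty)$. Split $\varphi=f_1+f_2$ with $f_2=\frac12\varphi\mathbf 1_{[0,x_*]}$. Both parts are at most the Weyl density $w/2$. We claim that

$$
N(x')-N(x)\ge\int_x^{x'}f_i-C\sqrt\Lambda,\qquad0\le x<x',\quad i=1,2. \tag{29}
$$

For $x'\le x_*$ this follows from (4). For $x\ge x_*$, (4) gives

$$
N(x')-N(x)-\int_x^{x'}\frac w4\ge x'^{\,(d-1)/2}\Big(\frac W2(\sqrt{x'}-\sqrt x)-C\Big).
$$

If the right side is nonnegative, (29) holds. Otherwise $\sqrt{x'}-\sqrt x$ is bounded, and $\varphi(t)\le C\sqrt{\Lambda/t}$ gives $\int_x^{x'}f_i=O(\sqrt\Lambda)$. An interval containing $x_*$ is split at $x_*$. This proves (29).

By Proposition 2(b), there are index sets $S_1,S_2$ such that $\{\lambda_j:j\in S_i\}$ has discrepancy $O(\sqrt\Lambda)$ from $f_i$. For $S_2$ we select only among the eigenvalues in $[0,x_*]$. Remove from both sets the $O(\sqrt\Lambda)$ indices with $|\lambda_j-\lambda_n|\le C_1+2$. By (27), $\rho\le|\tilde\lambda_j-\lambda_j|\le C\Lambda\rho$ for $j\in S_2$. Put

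$$
X=\{\lambda_j:j\in S_1\}\cup\{\tilde\lambda_j:j\in S_2\}.
$$

Then $\operatorname{disc}(X,\varphi)=O(\sqrt\Lambda)$ and $\operatorname{dist}(\lambda_n,X)\ge2$. By (5), each $x\in X$ is at least $\epsilon(x):=\exp(-\log^3(\Lambda+x))$ away from the other points of $X$.

*Step 3: an exponential sum below the noise level.* On $\mathbb C\setminus\Sigma$ define, with principal branches,

$$
F(\lambda)=F_X(\lambda)\exp\Big(u(0)-\frac{T\lambda}2+\int_\omega^\infty\log\Big(1+\frac{\lambda^2}{r^2}\Big)\chi(r)\,\mathrm dr+4(\omega^2+\lambda^2)^{1/4}\Big).
$$

This function is analytic, is real on $\mathbb R$, and extends continuously to each side of $\Sigma$. Its zeros are the points of $X$, and they are simple. By (13),

$$
\log|F|=u+(\log|F_X|-U_\varphi)+4\operatorname{Re}(\omega^2+\lambda^2)^{1/4}.
$$

The last term is at least $2\sqrt2(|\lambda|^{1/2}-\omega^{1/2})$, and it is $O(\sqrt\Lambda)$ for $|\lambda|=O(\Lambda)$. With $\epsilon=\epsilon(|\lambda|)$, the bound in Proposition 1 is at most

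$$
C\sqrt\Lambda\log^3(\Lambda+|\lambda|)\le C'\sqrt\Lambda\log^3\Lambda+|\lambda|^{1/2}.
$$

Applying that proposition to $X$ and to $X\setminus\{x\}$, and using Lemma 2(b) and (c), we obtain

$$
\begin{aligned}
|F(\lambda)|&\succeq e^{u(\lambda)+|\lambda|^{1/2}}&&\text{if }\operatorname{dist}(\lambda,X)\ge1,\\
|F'(x)|&\succeq e^{\sqrt x}&&\text{if }x\in X,\\
|F(\lambda)|&\preceq e^{u(\lambda_n)}&&\text{if }|\lambda-\lambda_n|\le1.
\end{aligned} \tag{30}
$$

Consider

$$
\Phi(\lambda)=\frac{-c_n\,\eta\,F(\lambda_n)}{(\lambda-\lambda_n)(\lambda-\tilde\lambda_n)F(\lambda)} .
$$

By (30), its numerator has modulus $\preceq e^{-\sigma}$. Its residue at $\lambda_n$ is $c_n$. Its residue at $\tilde\lambda_n$ is $-\tilde a_n$, where $\tilde a_n=c_nF(\lambda_n)/F(\tilde\lambda_n)$. Cauchy's estimate and (30) give $|\tilde a_n/c_n-1|\preceq\eta$. Its residue $\alpha_x$ at $x\in X$ satisfies

$$
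|\alpha_x|\preceq e^{-\sigma-\sqrt x}. \tag{31}
$$

Let $0\le t\le T$. Apply the residue theorem to $\Phi(\lambda)e^{-\lambda t}$ in large disks slit along $\Sigma$. The counting function of $X$ grows logarithmically, so the radii can tend to infinity while staying at distance at least $1$ from $X$. By Lemma 2(b), $|e^{-\lambda t}|\le e^{u(\lambda)}$. Hence, by (30), the integrals over the circles tend to zero. On $\Sigma$ we have $|e^{-\lambda t}|=1$ and $u=\Lambda$. Therefore

$$
\Big|c_ne^{-\lambda_nt}-\tilde a_ne^{-\tilde\lambda_nt}+\sum_{x\in X}\alpha_xe^{-xt}\Big|\preceq e^{-\sigma-\Lambda}. \tag{32}
$$

In particular, the left side is at most $\delta$.

*Step 4: the initial states.* Put $\tilde a_j=c_j$ for $j\in J\setminus\{n\}$, and

$$
z_0=z_*+\sum_{j\in S_1}\frac{\alpha_{\lambda_j}}{c_j}\psi_j,\qquad\tilde z_0=\sum_{j\in J}\frac{\tilde a_j}{\tilde c_j}\tilde\psi_j-\sum_{j\in S_2}\frac{\alpha_{\tilde\lambda_j}}{\tilde c_j}\tilde\psi_j .
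$$

By (4), (5), (28) and (31), the sums over $S_1$ and $S_2$ have norm $\preceq e^{-\sigma}$. So both states differ from $z_*$ by $o(1)$. The difference $y-\tilde y$ is the exponential sum in (32), which proves (26). In both systems, the amplitudes and gaps at the indices in $J$ are $1+o(1)$ times those of $(\mathcal A,c,z_*)$. This gives the stated visibility. ∎

The two bounds now combine to give the main result.

**Theorem 3.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, let $\mathcal V,T>0$, and let $N_0\ge1$. There is $B_0$ such that, for every $B\ge B_0$, the minimax error (7) satisfies

$$
\log\frac1{\mathcal E(\delta,M)}\sim E_*
$$

in the regime (8), with $E_*$ given by (2). The bound $\mathcal E\le e^{-(1-o(1))E_*}$ holds for every $B$. For $B\ge B_0$, the bound $\mathcal E\ge e^{-(1+o(1))E_*}$ holds for any number and any placement of samples in $[0,T]$.

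*Proof.* Fix $\tau$. In the regime (8), Theorem 1 applies for small $\delta$. Take

$$
\hat\lambda_1=\min Z,\qquad\hat\lambda_{n+1}=\min\{x\in Z:x\ge\hat\lambda_n+2\rho\}.
$$

For a system in $\mathcal S$, Lemma 2(c) gives $E_\tau(\lambda_n)=u_{T-3\tau}(0)+o(\sigma)\ge\sigma$ for $n\le N_0$. Also $4\rho\le1/B$. By Theorem 1 and induction on $n$, we have $\hat\lambda_n\in[\lambda_n-\rho/2,\lambda_n]$. Hence (22) gives $\mathcal E\le\exp(-u_{T-3\tau}(0)+2\sigma)$. Use Lemma 1, and let first $\delta\to0$ and then $\tau\to0$. This proves the upper bound.

For the lower bound we need one operator to which Theorem 2(ii) applies with $J=\{1,\dots,N_0\}$. We use deep potential wells, as in [18]. Take $p$ constant with $|\Omega|p^{-d/2}=\mathcal V$. Choose disjoint closed balls $O_1,\dots,O_{N_0}\subset\Omega$ with strictly decreasing, nearly equal radii. The first $N_0$ Dirichlet eigenvalues of their union are then simple, and the eigenfunctions are the ground states of the balls.

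Let $q=-2-s\phi$, where $\phi\ge0$ is smooth and vanishes exactly on the balls. As $s\to\infty$, the first $N_0+1$ eigenfunctions stay bounded in $H_0^1(\Omega)$, and their limit points vanish outside the balls. By compactness and the min-max principle, the corresponding eigenvalues converge to those of $-p\nabla^2+2$ on the union. The first $N_0$ eigenfunctions converge in $L^2$, up to sign. Thus the matrix $(\int_{O_i}\psi_j^2)_{i,j\le N_0}$ tends to the identity.

For large $s$, the first $N_0$ eigenvalues are therefore simple, and $\psi_1^2,\dots,\psi_{N_0}^2$ are linearly independent. Both properties survive small changes of $q$. By Proposition 3 we may also assume that the gaps satisfy (5). Take $c=\sum_je^{-\log^2(j+1)}\psi_j$.

For large $B$, the two systems given by Theorem 2 with $n=1$ belong to $\mathcal S$. The exact samples of the first are admissible data for both. Hence

$$
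\mathcal E\ge\tfrac12e^{-u(\lambda_1)-\sigma}=e^{-(1+o(1))E_*},
$$

by Lemmas 1 and 2(c). ∎

**Remark 3.** By (11) and (12), $\sup_{0\le x\le2b}|E_\tau(x)-u_T(x)|/E_*$ tends to zero as first $\delta\to0$ and then $\tau\to0$. So Theorems 1 and 2(i) show that $u_T(\lambda_n)$ is the worst-case error exponent of a $\rho$-visible eigenvalue $\lambda_n\le2b$, up to $o(E_*)$. This exponent is of order $E_*$ below $(1-\epsilon)b$, for each fixed $\epsilon>0$, and it vanishes from $b$ on. In the plane, Lemma 1 gives

$$
N(b)\sim\frac{\log(1/\delta)}{2\pi}\tanh\frac{\pi T}{\mathcal V}. \tag{33}
$$

**Remark 4.** The planar exponent has a classical counterpart. If the exponents form the arithmetic progression $j/(2W)$, the sum is a bounded power series in $e^{-t/(2W)}$, observed on the slit $[r,1]$ with $r=e^{-T/(2W)}$. The harmonic measure of this slit at the centre of the unit disk is $\frac2\pi\arcsin\frac{1-r}{1+r}$ [19, §4.5], which equals $E_*/\Lambda$. Theorem 3 shows that the same number governs unknown spectra with no arithmetic structure.

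**Remark 5.** The lower bounds are worst-case statements, and the initial states in Theorem 2 depend on $\delta$. We do not claim optimality at each fixed initial state. For $d=2$, we also do not decide whether the factor $\delta^{o(1)}$ can be replaced by a constant.

## VII. Example

We evaluate the limiting formulas for the diffusivity $p\equiv0.1$ used in [2], on a domain of unit volume. The values below are asymptotic and do not come from simulations.

For $d=2$ we have $\mathcal V=10$. The table lists the optimal Hölder exponent, and the number of decimal digits of data accuracy needed to raise the cutoff (33) by one eigenvalue.

| $T$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Hölder exponent $\theta$ | 0.197 | 0.376 | 0.739 | 0.945 |
| Digits per eigenvalue | 8.97 | 4.90 | 2.98 | 2.74 |

A longer experiment brings $\theta$ close to $1$, but the cost per eigenvalue stays above $2\pi/\log10\approx2.73$ digits.

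For $d=3$ and $T=2$ we have $\mathcal V=10^{3/2}$, and (2) gives $E_*\approx1.01\,(\log\frac1\delta)^{3/4}$.
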